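# Source Localization in Random Graphs: A Short Proof with Spiders and Ears

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a rumor or an infection has spread through a network, one would like to recover its source from a snapshot of the infected nodes. Zhu and Ying solved this problem for the independent cascade (IC) model on the Erdős–Rényi (ER) random graph with $n$ nodes and average degree $\mu>3\log n$. They proved that, with probability tending to one, the source is the unique Jordan infection center when the observation time satisfies $t\le\frac{\log n}{(1+\alpha)\log\mu}$ for some $\alpha>\frac12$. This paper gives a short, self-contained proof of their theorem. The proof grows six infection paths greedily from the source and rules out all other nodes with one first-moment count. With more paths, the same argument covers $(i)$ every $\alpha>0$, and $(ii)$ every $t\le\frac{\log n}{\log\mu}-4$.

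## I. Introduction

The source localization problem asks which node started a diffusion, given the network and the nodes that the diffusion has reached. It arises in tracing epidemics, malware and rumors. A natural estimator is a Jordan infection center, an infected node whose largest distance to the infected nodes is as small as possible.

On a tree, this estimator is correct as soon as two branches at the source carry the infection to full depth. Cycles create shortcuts, which may let another node compete with the source. Zhu and Ying [1, Theorem 3] overcame this difficulty on the ER random graph, and so obtained the main guarantee for their Short-Fat Tree (SFT) algorithm. This paper makes two contributions.

1. It proves that theorem in full by an elementary argument. The analysis follows a fixed number of infection paths. It needs no estimate of the size or growth of the infected set, and its only probabilistic inequalities are the union bound and Markov's inequality.
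2. Changing one parameter in the argument extends the guarantee from about $\frac23\frac{\log n}{\log\mu}$ time slots to $\frac{\log n}{\log\mu}-4$.

### A. Related Work

Shah and Zaman [2] introduced rumor centrality and analyzed it on trees. Zhu and Ying [3] proposed the Jordan infection center, also with guarantees on trees. Berenbrink et al. [4] studied the IC model when only the newly infected nodes are observed, with proofs for trees and simulations for ER graphs.

The closest work is [1]. Its proof examines the entire breadth-first search (BFS) tree of the source in four steps: 1) it bounds the number of children of every node; 2) it bounds the number of non-tree edges in three ranges of levels; 3) it shows that the infection grows geometrically in each infected branch; and 4) it bounds, through a long case analysis, the number of nodes that a competitor can reach using non-tree edges. Zhu, Chen and Ying [5] extended the theorem to several sources and partial observations. They reuse the bound of step 4 and keep the constant $\frac23$. I know of no earlier proof that avoids this analysis.

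The proof below omits all four steps, but borrows several ideas. The live-edge description of the IC model is due to Kempe, Kleinberg and Tardos [6]. The plan of showing that only the source has eccentricity at most $t$, with deep nodes in different branches as witnesses, comes from [1]. Ears are a classical notion in graph theory. It is also standard that small subgraphs of a sparse random graph have few independent cycles (see, for example, the proof of [7, Lemma 6]), and that subgraphs can be counted one piece at a time (as in [8]). What is added here is the choice of a small witness, a spider, to which every competitor must attach many ears.

Section II describes the model and the algorithm. Section III states the results and explains the idea, and Section IV concludes. The appendices contain the complete proofs.

## II. Model and Algorithm

### A. Model

Let $g$ be the ER random graph on $\{1,\dots,n\}$, in which each pair is an edge independently with probability $p$, and put $\mu=np$. Each edge $uv$ has an infection probability $q_{uv}=q_{vu}\ge q$. As in [1], $q>0$ is a constant. The values $q_{uv}$ are otherwise arbitrary and may depend on $g$. Logarithms are natural.

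At time $0$ only the source $s$, chosen independently of $g$, is infected. A node $u$ infected at time $i$ makes one attempt on each uninfected neighbor $v$. The attempt succeeds independently with probability $q_{uv}$, in which case $v$ is infected at time $i+1$. Let $\mathcal I$ be the set of nodes infected by the observation time $t$. The *infection subgraph* $g_i$ is the subgraph of $g$ induced by $\mathcal I$.

### B. The Short-Fat Tree Algorithm

Write $d^{h}_{uv}$ for the distance between $u$ and $v$ in a graph $h$. The *infection eccentricity* of $v\in\mathcal I$ is
$$e(v,\mathcal I)=\max_{u\in\mathcal I}d^{g_i}_{uv},$$
and its minimizers are the *Jordan infection centers*. SFT computes these centers, without knowing $t$, and breaks ties using the degrees of the farthest infected nodes. In particular, it returns $s$ whenever $s$ is the unique center.

## III. Main Results

### A. Main Result 1 (Exact Detection on the ER Random Graph)

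**Theorem 1.** *Fix $\alpha>0$, and suppose that*

- $\mu>3\log n$;
- $t\le\dfrac{\log n}{(1+\alpha)\log\mu}$.

*Then the probability that $s$ is the unique Jordan infection center tends to one as $n\to\infty$.*

The case $\alpha\in(\frac12,1)$ is Theorem 3 of [1]. Appendix A gives the proof, whose idea in that case is as follows.

Grow six infection paths of length $t$ from $s$, disjoint except at $s$. They form a *spider*. A competitor $v\ne s$ must be within $t$ hops of the end of every leg. Entering a leg through $s$ takes too long, so every leg that does not contain $v$ needs a shortcut. A shortcut has only two ends, so at least three shortcuts are needed.

Up to logarithmic factors, each shortcut contributes a factor $\mu^t/n$ to the expected number of such configurations, and there are $n$ choices of $v$. The product $n(\mu^t/n)^3$ is polynomially small when $\alpha>\frac12$. With $2r$ legs, the exponent $3$ becomes $r$, which handles every $\alpha>0$.

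### B. Main Result 2 (Detection Close to the Impossibility Threshold)

**Theorem 2.** *The conclusion of Theorem 1 also holds if*

- $\mu>3\log n$;
- $\mu^t\le n/(\log n)^4$.

*In particular, it holds when $\mu>3\log n$ and $t\le\frac{\log n}{\log\mu}-4$.*

Appendix B derives this from the same error bound by letting the number of legs grow with $n$.

**Remark.** Theorem 5 of [1] states that if $24\log n<q\mu\ll\sqrt n$ and
$$t\ge t_u=\left\lceil\frac{\log n}{\log(q\mu)}\right\rceil+2,$$
then all nodes are infected with probability tending to one. A uniformly chosen source then cannot be located. If also $\mu=n^{o(1)}$, then $t_u=(1+o(1))\frac{\log n}{\log\mu}$. In that range, Theorem 2 shows that SFT succeeds up to $(1-o(1))t_u$, closing the first-order gap between $\frac23t_u$ and $t_u$. The proofs do not use this comparison.

## IV. Conclusions

A few infection paths suffice to certify the source on the ER random graph. Six paths give the theorem of Zhu and Ying, and more paths replace its constant $\frac23$ by $1$. The argument does not determine what happens in the remaining window below $t_u$.

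## Appendix A. Proof of Theorem 1

If $t=0$, then $\mathcal I=\{s\}$ and there is nothing to prove. Let $t\ge1$ and $r\ge2$ be integers with $4rt\le n$, and let $\mu\ge2$. We show that
$$\Pr(s\text{ is not the unique Jordan infection center})\le 2rt\,4^re^{-q\mu/4}+n\left(\frac{9r^2t^2\mu^t}{n}\right)^r.\tag{1}$$

Fix $s$, and give every pair $xy$ an independent uniform variable $U_{xy}\in[0,1]$. An edge $xy$ of $g$ is *live* if $U_{xy}\le q_{xy}$, and *strong* if $U_{xy}\le q$. Each edge is attempted at most once, so we may let an attempt succeed exactly when its edge is live. Then $\mathcal I$ consists of the nodes joined to $s$ by a live path of at most $t$ edges. Every node on such a path is infected, so
$$e(s,\mathcal I)\le t.\tag{2}$$
Strong edges are live, and each pair is a strong edge independently with probability $pq$.

We use two events.

- **The spider.** A *spider* is a union of $2r$ paths, called *legs*, that have $t$ edges each, start at $s$, and share no other node. The far end of a leg is its *foot*.

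  Build a spider $S$ greedily, starting from the single node $s$. To *scan* a node $x$, test the pairs $xy$ with $y\notin S$ for being strong, in increasing order of $y$, and add each strong edge found to $S$. First scan $s$ until $2r$ edges have been found. Then extend each leg in turn to length $t$, by repeatedly scanning its current end until one edge is found. The construction fails if a scan runs out of pairs.

  Let $E_1$ be the event that it succeeds. On $E_1$, all the feet are infected.

- **The ears.** An *ear* of a graph $H$ is a path in the complete graph on $\{1,\dots,n\}$ that has at most $t$ edges, joins two distinct nodes of $H$, and has no edge or interior node in $H$. Given $S$, an *ear sequence* $(v,P_1,\dots,P_r)$ consists of a node $v$ and paths such that each $P_j$ is an ear of $H_{j-1}$, where
  $$H_0=S\cup\{v\},\qquad H_j=H_{j-1}\cup P_j.$$
  Here $v$ is added as an isolated node if it is not already in $S$.

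  On $E_1$, let $E_2$ be the event that no ear sequence has all its edges in $g$.

**Claim.** *On $E_1\cap E_2$, every node $v\neq s$ is at distance more than $t$ in $g$ from some foot.*

*Proof.* Suppose that $v\ne s$ is within distance $t$ of every foot. We construct an ear sequence in $g$, contradicting $E_2$. Assume that $P_1,\dots,P_j$ have been found, where $0\le j<r$.

Mark $v$ and the ends of these ears. At most $2j+1<2r$ nodes are marked, so some leg $L$ has no marked node except possibly $s$. In particular, $v\notin L$. Ears meet $S$ only at their ends, so in $H_j$ the nodes of $L$ other than $s$ are incident only with edges of $L$. Any path in $H_j$ from the foot $w$ of $L$ to $v$ must therefore traverse all of $L$ and at least one more edge. It has more than $t$ edges.

By assumption, $g$ contains a path $Q$ from $w$ to $v$ with at most $t$ edges. Hence some edge of $Q$ is not in $H_j$. Cut $Q$ at all its nodes that belong to $H_j$, which include both its ends. The piece containing that edge is an ear of $H_j$, and we take it as $P_{j+1}$. ∎

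The feet are infected, and distances in $g_i$ are at least those in $g$. So on $E_1\cap E_2$, every infected $v\ne s$ has $e(v,\mathcal I)>t$. By (2), $s$ is then the unique Jordan infection center. Lemmas 1 and 2 below now give (1).

To deduce Theorem 1, fix an integer $r>1+1/\alpha$. For $\alpha>\frac12$, the choice $r=3$ works. For large $n$, the hypotheses give $\mu\ge2$, $t\le\log n$ and $\mu^t/n\le n^{-\alpha/(1+\alpha)}$. Thus (1) applies, and its right side is
$$O\!\left(n^{-3q/4}\log n\right)+O\!\left(n^{1-r\alpha/(1+\alpha)}(\log n)^{2r}\right)=o(1).$$
It remains to prove the two lemmas.

### A. Bound on the Failure of the Greedy Construction

**Lemma 1.** $\Pr(\bar E_1)\le 2rt\,4^re^{-q\mu/4}$.

*Proof.* No pair is tested twice, because a scanned node is never scanned again and, being in $S$, is skipped by later scans. When a scan starts, $S$ has at most $2rt\le n/2$ nodes, so the scan has $N\ge n/2$ untested pairs available. Given the earlier tests, the number $Y$ of strong edges among these pairs is binomial with parameters $N$ and $pq$. The scan can fail only if $Y<2r$, and Markov's inequality gives
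$$\Pr(Y<2r)\le4^r\,\mathbb E\,2^{-Y}=4^r(1-pq/2)^N\le4^re^{-q\mu/4}.$$
There are at most $2rt$ scans. ∎

### B. Bound on the Number of Ear Sequences

**Lemma 2.** $\Pr(\bar E_2\mid E_1)\le n\left(9r^2t^2\mu^t/n\right)^r$.

*Proof.* Condition on the full record of tests in a successful construction. This fixes $S$. Since the rule for choosing tests is deterministic, the conditioning says exactly that the edges of $S$ are strong and that certain other specified pairs are not. The pairs therefore remain independent. An untested pair is an edge of $g$ with probability $p$, and a pair that failed its test is an edge with probability
$$\frac{p(1-q)}{1-pq}\le p.$$
The ears in a sequence share no edges with each other or with $S$. Hence a given sequence lies in $g$ with conditional probability at most $\prod_{j=1}^r p^{|P_j|}$, where $|P|$ is the number of edges of $P$.

Each of $H_0,\dots,H_{r-1}$ has at most $2rt+2+(r-1)(t-1)\le3rt$ nodes. An ear with $\ell$ edges is determined by its two ends and the list of its $\ell-1$ interior nodes. So for any fixed $v,P_1,\dots,P_{j-1}$,
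$$\sum_{P_j}p^{|P_j|}\le\binom{3rt}{2}\sum_{\ell=1}^tn^{\ell-1}p^\ell=\binom{3rt}{2}\frac1n\sum_{\ell=1}^t\mu^\ell\le\frac{9r^2t^2\mu^t}{n},$$
where the last step uses $\mu\ge2$. Now apply the union bound, summing over $P_r,P_{r-1},\dots,P_1$ in that order and finally over the $n$ choices of $v$. This gives the stated bound for every successful record, and hence conditionally on $E_1$. ∎

## Appendix B. Proof of Theorem 2

Again assume $t\ge1$. Since $\mu^t\le n$ and $\mu>\log n$, we have $t\le\log n/\log\log n$. For large $n$, we may therefore apply (1) with $r=\lceil\frac q4\log n\rceil$.

We have $4^r\le4n^{q/2}$ and $e^{-q\mu/4}\le n^{-3q/4}$, so the first term of (1) is $O(n^{-q/4}(\log n)^2)$. Moreover,
$$\frac{9r^2t^2\mu^t}{n}\le\frac{9r^2t^2}{(\log n)^4}=O\!\left((\log\log n)^{-2}\right),$$
which is at most $e^{-8/q}$ for large $n$. The second term of (1) is then at most $ne^{-8r/q}\le1/n$. Both terms tend to zero.

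Finally, $t\le\frac{\log n}{\log\mu}-4$ implies $\mu^t\le n/\mu^4\le n/(\log n)^4$, which gives the last assertion. ∎
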